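# On the Optimal Hidden Layer of a Kernel Network: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Duan, Yu, Chen and Principe (2018) on training without backpropagation. The result concerns a hidden layer that collapses each of two classes to a point in feature space and places the two points as far apart as the kernel allows. Such a layer is optimal for the regularized hinge loss and for the regularized supervised representation similarity loss. The original work treats the two objectives separately, analyzing the optimal output layer for each. We deduce both from one explicit replacement of the output layer, verified with a single use of the Cauchy–Schwarz inequality. No optimization problem is solved, and the original side assumptions are not needed. We also show by example that the collapse of each class cannot be omitted from the hypothesis.

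## 1 Introduction

A two-layer model $\mathbf F_2\circ\mathbf F_1$ can be trained one layer at a time if an optimal $\mathbf F_1$ can be recognized without knowing $\mathbf F_2$. Duan et al. (2018) gave such a criterion for binary classification with an output layer of kernel machines. The kernel, evaluated on the hidden representations, should take its largest value within each class and its smallest value across classes. Their Theorems 4.2 and 4.3 establish the criterion for the hinge loss and for the supervised representation similarity (SRS) loss, respectively.

We prove both theorems from one observation. If the set of feature vectors has diameter $D$, then all values of a kernel machine with weight $\mathbf w$ lie in an interval of length $D\|\mathbf w\|$. On a hidden layer that meets the criterion, a machine with the same weight norm can send the two classes to the two ends of that interval. The replacement leaves the regularizer unchanged and increases no term of either loss.

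Section 2 fixes the setting. Section 3 states the results and compares the argument with earlier ones. The proofs, in Appendix A, use no result from the cited works.

## 2 Setting and Notations

Fix a sample $S=\{(\mathbf x_n,y_n)\}_{n=1}^N$ with $\mathbf x_n\in\mathbb R^{d_0}$ and $y_n\in\{+1,-1\}$. Both labels are assumed to occur, as they do under the hypotheses of both original theorems.

Let $k(\mathbf z,\mathbf z')=\langle\phi(\mathbf z),\phi(\mathbf z')\rangle$ be a kernel on $\mathbb R^{d_1}$, where $\phi$ maps into a real inner product space $H$, such as the reproducing kernel Hilbert space of $k$. Following Duan et al. (2018), we assume that $k(\mathbf z,\mathbf z)=c$ for all $\mathbf z$ and that $a:=\inf k<c$. Put $D=\sqrt{2(c-a)}$. Then
$$
\|\phi(\mathbf z)-\phi(\mathbf z')\|^2=2c-2k(\mathbf z,\mathbf z')\le D^2\qquad\text{for all }\mathbf z,\mathbf z'. \tag{1}
$$

A *kernel machine* is specified by a weight $\mathbf w_f\in H$ and a bias $b_f\in\mathbb R$, and computes $f(\mathbf z)=\langle\mathbf w_f,\phi(\mathbf z)\rangle+b_f$. An output layer $\mathbf F_2=(f^1,\dots,f^{d_2})$ is any array of $d_2$ kernel machines. The hidden layer $\mathbf F_1$ ranges over an arbitrary class $\mathbb F_1$ of maps $\mathbb R^{d_0}\to\mathbb R^{d_1}$.

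The criterion on a hidden layer $\mathbf F_1^\circ\in\mathbb F_1$ is that, for all $n$ and $m$,
$$
k\big(\mathbf F_1^\circ(\mathbf x_n),\mathbf F_1^\circ(\mathbf x_m)\big)=
\begin{cases}c&\text{if }y_n=y_m,\\ a&\text{if }y_n\ne y_m.\end{cases} \tag{2}
$$

Given an objective $\tilde R$ on $S$, we call $\mathbf F_1^\circ$ *optimal* if for every network $\mathbf F_2\circ\mathbf F_1$ there is an output layer $\mathbf F_2^\circ$ with
$$
\tilde R(\mathbf F_2^\circ\circ\mathbf F_1^\circ)\le\tilde R(\mathbf F_2\circ\mathbf F_1). \tag{3}
$$
Applied to a global minimizer $\mathbf F_2^\star\circ\mathbf F_1^\star$, Eq. 3 shows that $\mathbf F_2^\circ\circ\mathbf F_1^\circ$ is also a global minimizer. Hence
$$
\min_{\mathbf F_2}\tilde R(\mathbf F_2\circ\mathbf F_1^\circ)=\min_{\mathbf F_2}\tilde R(\mathbf F_2\circ\mathbf F_1^\star),
$$
with both minima attained. This is the conclusion that Duan et al. (2018) write as $\mathbf F_1^\circ=\mathbf F_1^\star$. As in their proofs, it is asserted for each sample on which Eq. 2 holds.

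## 3 Optimality by Replacing the Output Layer

We first describe the replacement, which does not depend on the objective, and then apply it to the two losses.

### 3.1 The Replacement

**Lemma 3.1.** *Let $\mathbf F_1^\circ$ satisfy Eq. 2. For every kernel machine $f$ there is a kernel machine $f^\circ$ with $\|\mathbf w_{f^\circ}\|=\|\mathbf w_f\|$ such that $f^\circ\circ\mathbf F_1^\circ$ equals $\inf f$ on all negative examples and takes one common value, at least $\sup f$, on all positive examples.*

The infimum and supremum are taken over $\mathbb R^{d_1}$. They therefore bound the outputs of $f$ on top of any competing hidden layer.

### 3.2 Two Realizations

**The regularized hinge loss**

Let $d_2=1$ and $\tau>0$, and define
$$
\tilde R(f\circ\mathbf F_1)=\frac1N\sum_{n=1}^N\max\big(0,\,1-y_nf(\mathbf F_1(\mathbf x_n))\big)+\tau\|\mathbf w_f\|. \tag{4}
$$

**Theorem 3.2.** *Every $\mathbf F_1^\circ$ satisfying Eq. 2 is optimal for the objective in Eq. 4.*

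This contains Theorem 4.2 of Duan et al. (2018). That theorem also assumes $\tau<D\min(\kappa,1-\kappa)$, where $\kappa$ is the fraction of positive examples, and that the optimal network has zero loss on some example of each class.

**The regularized SRS loss**

Let $p,q\ge1$ and $\tau>0$. Let $h:[0,\infty)\to\mathbb R$ be bounded and nonincreasing, and let $t$ be any real function of $d_2$ nonnegative arguments. Set $g(y,y')=\sup h$ if $y=y'$ and $g(y,y')=\inf h$ otherwise. Writing $\mathbf o_n=\mathbf F_2(\mathbf F_1(\mathbf x_n))$ for the outputs, define
$$
\tilde R(\mathbf F_2\circ\mathbf F_1)=\frac1{N^2}\sum_{n,m=1}^N\big|g(y_n,y_m)-h(\|\mathbf o_n-\mathbf o_m\|_q)\big|^p+\tau\,t\big(\|\mathbf w_{f^1}\|,\dots,\|\mathbf w_{f^{d_2}}\|\big). \tag{5}
$$

**Theorem 3.3.** *Every $\mathbf F_1^\circ$ satisfying Eq. 2 is optimal for the objective in Eq. 5.*

This contains Theorem 4.3 of Duan et al. (2018). There, $h$ decreases strictly until it reaches its infimum, if it does, and $t$ is strictly monotone. The optimal network is also assumed to have nonzero weights and zero loss on some pair with different labels.

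### 3.3 Geometric Interpretation

Eq. 2 places the two classes at the ends of a diameter of the set of feature vectors. Among weights of a given norm, one that points along this diameter spreads the outputs as widely as possible. The bias, which is not regularized, then shifts the two resulting values until they enclose every output of the competitor.

It matters that each class occupies a single point. Otherwise, different pairs of examples may span different diameters, and one weight cannot point along all of them.

**Proposition 3.4.** *Theorem 3.2 fails if Eq. 2 is required only for pairs with different labels.*

### 3.4 How does this proof differ from the existing ones?

Duan et al. (2018) first restrict the competing networks to auxiliary classes, using their Lemma 4.1 and the zero-loss assumptions. For the hinge loss, they prove five claims. These compute the optimal value on $\mathbf F_1^\circ$, through a four-case minimization over the bias and further minimizations over the weight, and then give a matching lower bound for the competitors. For the SRS loss, they use two more claims to describe the optimal output layer, followed by another chain of lower bounds.

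We keep the diameter bound and its combination with Cauchy–Schwarz, which occur in their Claims 3 and 5. The auxiliary classes, the case analysis and the minimizations are all dropped. Eq. 3 asks only for an output layer that does as well as a given competitor, so the best one never has to be found.

The closest later work is Duan, Yu and Principe (2020, Theorem IV.1). It considers a scalar output with general monotone losses and does not cover the SRS loss. As we recall its proof, which we have not rechecked, it selects the competitor's best-scored example in each class and keeps both the weight norm and the bias. A new weight direction then comes from an auxiliary lemma on four vectors of equal length. We credit that work with using only monotonicity of the loss in a comparison at equal weight norm. A comparison at equal norms also ends the original SRS proof.

Our simplification is to fix the direction in advance and move the bias. No lemma on directions is then needed, and the replacement is one formula that serves both theorems.

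The arXiv statement of the later theorem assumes only the between-class half of Eq. 2, so by Proposition 3.4 it does not hold in that generality. With the within-class half restored, it follows from Lemma 3.1 (see the remark in Appendix A).

## 4 Related Works

Matching a kernel matrix to a target built from the labels goes back to the kernel-target alignment of Cristianini et al. (2002). The weight direction in Lemma 3.1 is the difference of the two class means in feature space, which gives a classical classifier (Schölkopf and Smola, 2002). Duan, Chang and Principe (2023) studied a population version of the optimality criterion. Their output layer has no bias and obeys a norm constraint under which the hinge loss is affine. Duan and Principe (2021) surveyed training methods that come with guarantees of this kind.

A related line of work studies neural collapse, in which the last hidden representations of each class concentrate at a point (Papyan, Han and Donoho, 2020). Thrampoulidis et al. (2022) characterized the optimal geometry for a max-margin model with unconstrained features, including the binary case. Koromilas et al. (2026) proved collapse for certain losses on the hypersphere. These works handle many classes for particular feature sets and objectives, whereas the theorems above handle two classes for a general kernel with constant diagonal.

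## 5 Conclusion

We derived both optimality theorems of Duan et al. (2018) from one norm-preserving replacement of the output layer, and removed their side assumptions in doing so. Like the originals, the theorems apply when the hidden layer can realize Eq. 2, which requires the kernel to attain its infimum.

## References

Cristianini, N., Shawe-Taylor, J., Elisseeff, A., & Kandola, J. (2002). On kernel-target alignment. *Advances in Neural Information Processing Systems 14*.

Duan, S., Chang, S., & Principe, J. C. (2023). Labels, information, and computation: Efficient learning using sufficient labels. *Journal of Machine Learning Research, 24*. arXiv:2104.09015.

Duan, S., & Principe, J. C. (2021). Training deep architectures without end-to-end backpropagation: A survey on the provably optimal methods. arXiv:2101.03419.

Duan, S., Yu, S., Chen, Y., & Principe, J. C. (2018). On kernel method-based connectionist models and supervised deep learning without backpropagation. arXiv:1802.03774.

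Duan, S., Yu, S., & Principe, J. C. (2020). Modularizing deep learning via pairwise learning with kernels. arXiv:2005.05541.

Koromilas, P., Giannakopoulos, T., Nicolaou, M. A., & Panagakis, Y. (2026). Neural collapse by design: Learning class prototypes on the hypersphere. arXiv:2605.20302.

Papyan, V., Han, X. Y., & Donoho, D. L. (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *Proceedings of the National Academy of Sciences, 117*(40).

Schölkopf, B., & Smola, A. J. (2002). *Learning with kernels*. MIT Press.

Thrampoulidis, C., Kini, G. R., Vakilian, V., & Behnia, T. (2022). Imbalance trouble: Revisiting neural-collapse geometry. arXiv:2208.05512.

## Appendix A Proofs

**Proof of Lemma 3.1.** Let $r=\|\mathbf w_f\|$. By Cauchy–Schwarz and Eq. 1, any two values of $f$ differ by at most $rD$. Thus $\inf f$ is finite and $\sup f\le\inf f+rD$.

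Write $\mathbf z_n=\mathbf F_1^\circ(\mathbf x_n)$. Choose one of these points from each class, call them $\mathbf z_+$ and $\mathbf z_-$, and put $\mathbf u=(\phi(\mathbf z_+)-\phi(\mathbf z_-))/D$. By Eq. 2, $\|\mathbf u\|=1$ and
$$
\langle\mathbf u,\phi(\mathbf z_n)\rangle=\frac{k(\mathbf z_+,\mathbf z_n)-k(\mathbf z_-,\mathbf z_n)}{D}=\frac{y_n(c-a)}{D}=\frac{y_nD}{2}.
$$
Hence the kernel machine
$$
f^\circ(\mathbf z)=\langle r\mathbf u,\phi(\mathbf z)\rangle+\inf f+\frac{rD}{2}
$$
has weight norm $r$. Its value at $\mathbf z_n$ is $\inf f$ if $y_n=-1$, and $\inf f+rD\ge\sup f$ if $y_n=+1$. ∎

**Proof of Theorem 3.2.** Given $f\circ\mathbf F_1$, take $f^\circ$ from Lemma 3.1. The regularizer is unchanged. For every $n$,
$$
y_nf^\circ(\mathbf F_1^\circ(\mathbf x_n))\ge y_nf(\mathbf F_1(\mathbf x_n)),
$$
so no hinge term increases. ∎

*Remark.* The same proof applies when each hinge term is replaced by any nonincreasing function of $y_nf(\mathbf F_1(\mathbf x_n))$, and the regularizer by any function of $\|\mathbf w_f\|$. This includes the objectives of Duan, Yu and Principe (2020).

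**Proof of Theorem 3.3.** Given $\mathbf F_2\circ\mathbf F_1$, apply Lemma 3.1 to each coordinate $f^j$ of $\mathbf F_2$ to obtain $\mathbf F_2^\circ$. The regularizer is unchanged.

Under $\mathbf F_2^\circ\circ\mathbf F_1^\circ$, two examples with the same label have the same output. Their loss is zero because $h(0)=\sup h$.

For two examples with different labels, the new outputs differ in coordinate $j$ by at least $\sup f^j-\inf f^j$, and the old outputs differ there by at most this amount. So the $q$-distance $\rho$ between the two outputs does not decrease, and their loss $(h(\rho)-\inf h)^p$ does not increase. ∎

**Proof of Proposition 3.4.** Take $d_0=d_1=1$ and $k(z,z')=\max(0,1-|z-z'|)$. This is the $L^2(\mathbb R)$ inner product of the indicators of $[z,z+1]$ and $[z',z'+1]$, so it is a kernel, with $c=1$ and $a=0$. Let $x_n=n$ for $n=1,\dots,4$, with labels $+1,+1,-1,-1$, and let $\tau=1/2$. Let $\mathbb F_1$ contain $G(x)=x$ and $G'(x)=\min(3,\max(2,x))$.

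The vectors $\phi(1),\dots,\phi(4)$ are orthonormal. Thus $G$ satisfies Eq. 2 for all pairs with different labels, and $\mathbf v=\frac14\sum_ny_n\phi(n)$ has norm $1/2$. Since $\sum_ny_n=0$, every kernel machine $f$ satisfies
$$
\tilde R(f\circ G)\ge\frac14\sum_{n=1}^4\big(1-y_nf(n)\big)+\frac{\|\mathbf w_f\|}2=1-\langle\mathbf w_f,\mathbf v\rangle+\frac{\|\mathbf w_f\|}2\ge1.
$$
On top of $G'$, the machine with weight $\phi(2)-\phi(3)$ and zero bias has zero hinge loss and objective value $\sqrt2/2<1$. Hence $G$ is not optimal. ∎
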